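# The Price of Rescaling: Link Failures and Loop-Free Tunnels

Claude

*Autonomous unpublished manuscript*

**Abstract–** When links fail, many traffic engineering (TE) systems let each source rescale its splitting ratios over its surviving tunnels. In the experiments on DOTE, a learned TE scheme, this rule compares well with an oracle that foresees the failures. We ask what the rule can guarantee when tunnels and weights are chosen optimally. On networks with $m$ links and loop-free tunnels, the worst-case loss in maximum link utilization is $\Theta(\log m)$ for one failure. It is $m^{1/3}$, up to a logarithmic factor, for every fixed number $f\ge2$ of failures, and $\Theta(m)$ once $f\ge 2\log_2 m$. The lower bounds hold even when the demands are known. The polynomial loss is caused by loop-freedom: if tunnels may revisit nodes, without repeating a directed link, the loss is $O(f^2\log^2 m)$ on every network. With one more logarithmic factor, a single set of weights serves all demands.

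## 1 Introduction

TE on wide-area networks splits each demand across preinstalled tunnels. A standard response to failures is *proportional rescaling*: a source drops its broken tunnels and keeps the relative weights of the others [9, 15]. This requires no coordination and no optimization.

Perry et al. [12] adopt rescaling in DOTE and benchmark it against an oracle that knows both the next demands and the next failures. They read their results as showing that demand uncertainty costs more than failure uncertainty, and they suggest adding failures to the training process. Their optimality theorems cover only the intact network. This raises a question: *how closely can one set of tunnel weights, merely rescaled, track the failure-aware oracle?*

We call the best achievable factor the *price of rescaling*. Our results show that:

- **For loop-free tunnels, the price jumps at the second failure.** It is $\Theta(\log m)$ for $f=1$ and $\tilde\Theta(m^{1/3})$ for every fixed $f\geq2$. By contrast, complete ignorance of the demands costs only $O(\log m)$ [14].
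- **Training on failures cannot remove the polynomial loss.** There is a distribution over at most two failures under which every loop-free weighting loses $\Omega(m^{1/4})$ in expectation.
- **Tunnels with loops remove it.** Any TE configuration, learned or otherwise, can be converted into weights on such tunnels that lose only $O(f^2\log^2m)$. The rescaling rule is unchanged.

## 2 Motivation and Key Insights

### 2.1 Partial Damage *vs.* Total Damage

Consider a ladder with two rails of capacity $1$ and $L$ rungs of capacity $1/L$. A unit demand goes from the top-left corner to the bottom-right corner, so it must be spread over many rungs. Join $L^2$ ladders into a ring, each with its own demand. Every demand now has a backup route around the ring.

**Backups must have small weights.** All backups share the ring. To keep the intact network uncongested, a typical backup weight must be tiny.

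**A remnant can outweigh the backup.** Fail the top rail just after rung $i$ and the bottom rail just before it. Only rung $i$ still connects the corners. Every simple path through the ladder survives one of these $L$ scenarios, so in one of them about $1/L$ of the weight survives. Rescaling then sends most of the demand over one thin rung, while the oracle uses the ring. The loss is of order $L=\Theta(m^{1/3})$. The source would have been better off losing the whole ladder.

### 2.2 Harnessing Loops

Let each tunnel run to the end of the top rail, return to its rung, cross it, run to the start of the bottom rail, and only then head for the destination. Rail utilization is at most $2$. Any rail failure now breaks *all* these tunnels, and the backup takes over however small its weight is.

**Amplifying damage.** On general networks, we draw $k$ independent paths from a flow and use a tunnel that tours their union. The load grows by a factor of at most $2k$, while the survival probability changes from $q$ to $q^k$. Badly damaged flows therefore all but vanish. The ladder shows that simple paths cannot imitate this under two failures.

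## 3 The Price of Rescaling

### 3.1 Modeling TE under Failures

**Network.** $G=(V,E,c)$ is a connected undirected graph with $m\ge2$ links and positive capacities. Parallel links are allowed. A link's load counts both directions; using symmetric full-duplex links instead changes utilizations by at most a factor of $2$. We write $\delta(S)$ for the links leaving $S\subseteq V$. Logarithms are in base $2$, and inequalities between functions on $E$ are pointwise.

**Tunnels.** A *loop-free tunnel* is a simple path. A *looping tunnel* is any walk that crosses each link at most once in each direction.

**Weights.** A weighting $w$ gives each ordered pair $(s,t)$ nonnegative weights $w_{st}$ on its tunnels. For weights $\mu$ on $s$–$t$ tunnels and failed links $F$, let
$$W_F(\mu)=\sum_{p\text{ avoids }F}\mu_p,\qquad \ell_F(\mu)(e)=\sum_{p\text{ avoids }F}\mu_p\cdot\#\{\text{crossings of $e$ by $p$}\}.$$
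The *load* of $\mu$ is $\ell_\emptyset(\mu)$. Under a demand matrix (DM) $D\neq0$, the maximum link utilization after rescaling is
$$\mathrm{MLU}(w,F,D)=\max_e\frac1{c(e)}\sum_{D_{st}>0}D_{st}\frac{\ell_F(w_{st})(e)}{W_F(w_{st})}.$$
It is $\infty$ if a denominator vanishes. A *TE configuration* $x$ gives each pair a probability distribution on simple paths. We write $\mathrm{MLU}(x,D)$ for $\mathrm{MLU}(x,\emptyset,D)$.

**Oracle.** A scenario $(F,D)$ is *valid* if $G-F$ connects all pairs with positive demand. $\mathrm{OPT}(F,D)$ is then the least MLU of any routing of $D$ in $G-F$.

**Price.** For $f\ge1$, define
$$\rho(m,f)=\sup_{G,\,D}\ \inf_w\ \max_{|F|\le f}\ \frac{\mathrm{MLU}(w,F,D)}{\mathrm{OPT}(F,D)},$$
over networks with at most $m$ links and valid scenarios. We write $\rho_{\rm free}$ or $\rho_{\rm loop}$ according to the tunnels allowed. Here $w$ may depend on $D$.

### 3.2 Analytical Results

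All implicit constants are absolute.

**Theorem 1 (loop-free tunnels).** *We have $\rho_{\rm free}(m,1)=\Theta(\log m)$. For $f\ge2$,*
$$\Omega\big(\min\{m,\ 2^{f/6}m^{1/3}\}\big)\ \le\ \rho_{\rm free}(m,f)\ \le\ O\big(\min\{m,\ 2^ff^3m^{1/3}\log m\}\big).$$
*For $f\ge2\log m$, the price is $\Theta(m)$. The lower bounds hold on planar networks with two capacity values.*

**Theorem 2 (looping tunnels).** *We have $\rho_{\rm loop}(m,f)=O(f^2\log^2m)$. If $f\ge2$ and $m\ge2f$, then $\rho_{\rm loop}(m,f)=\Omega(f/\log f)$.*

The main upper bounds come from a conversion that never looks at the demands.

**Theorem 3 (protecting a configuration).** *For every TE configuration $x$ and every $f\geq 1$, there is a weighting $w$ such that*
$$\mathrm{MLU}(w,F,D)\le R\cdot\big(\mathrm{MLU}(x,D)+\mathrm{OPT}(F,D)\big)$$
*for all valid $(F,D)$ with $|F|\le f$. One can take:*

*(a) looping tunnels and $R=O(f^2\log^2m)$;*

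*(b) loop-free tunnels and $R=O(\log m)$, if $f=1$;*

*(c) loop-free tunnels and $R=O(2^ff^3m^{1/3}\log m)$.*

If $x$ is optimal for $D$, then $\mathrm{MLU}(x,D)\le\mathrm{OPT}(F,D)$, so the price is at most $2R$. Appendix A proves Theorem 3 and the $O(m)$ bound. Appendix B proves the lower bounds.

### 3.3 On Unknown Demands

Theorem 3 applies to each output of a learned TE function such as DOTE's. Since it holds in every scenario, it also holds in expectation under any joint distribution of demands and at most $f$ failures.

Räcke [14] proved that every $n$-node network has a configuration $x$ with $\mathrm{MLU}(x,D)\le O(\log n)\,\mathrm{OPT}(\emptyset,D)$ for all $D$. Applying Theorem 3(a) to it gives the following.

**Corollary 4.** *For every network and every $f$, one weighting of looping tunnels is within a factor $O(f^2\log^3m)$ of the oracle in all valid scenarios with at most $f$ failures.*

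## 4 Limitations and Future Research

**Remaining gaps.** For looping tunnels, the dependence on $f$ lies between $f/\log f$ and $f^2$. For loop-free tunnels, a factor $\log m$ and the base of the exponential in $f$ remain open.

**Number of tunnels.** By Carathéodory's theorem, $(m+1)^{f+1}$ tunnels per pair suffice to preserve all $W_F$ and $\ell_F$ with $|F|\le f$. This is far more than operators install. We do not bound latency or running time, and we report no experiments.

**Typical networks.** The loop-free lower bounds need very unequal capacities. Failures displace at most $f c_{\max}\mathrm{MLU}(w,\emptyset,D)$ traffic. So if each pair retains a tunnel of positive weight, loop-free rescaling raises the MLU by a factor of at most $1+fc_{\max}/c_{\min}$. Our failure patterns are also correlated. The results therefore do not contradict the measurements in [12].

## 5 Related Work

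**Rescaling.** Suchara et al. [15] study failure recovery by rebalancing over fixed paths, including the proportional rule, through optimization heuristics and simulations. FFC [9] reserves capacity so that rescaling causes no congestion. PCF [7] shows that FFC can fall far short of what a network can carry. Our lower bounds cover every choice of tunnels and weights. We know of no earlier capacity-independent determination of this price.

**Other recovery rules.** Applegate, Breslau and Cohen [2] study demand-oblivious restoration. R3 [16] and reroutable flows [11] redirect the affected traffic according to which link failed. Semi-oblivious routing [17] reoptimizes the weights on fixed paths. Rescaling has none of this freedom.

**Tools.** We use flow sparsifiers [5, 8, 10] and the cut-counting idea of Gomory and Hu [6]. Lemma 5 follows the augmentation approach to bulk-robust network design of Adjiashvili, Stiller and Zenklusen [1]; Chekuri and Jain [3] round the corresponding LP, building on Chen et al. [4]. The lemma's last step adapts the cycle-space sampling of Pritchard and Thurimella [13].

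## 6 Conclusion

With loop-free tunnels, two unforeseen failures can cost polynomially more than complete ignorance of the demands. Allowing tunnels to revisit nodes makes the same rescaling rule competitive with the oracle, within a factor polynomial in $f$ and $\log m$.

## References

[1] D. Adjiashvili, S. Stiller, R. Zenklusen. Bulk-robust combinatorial optimization. *Math. Programming*, 2015.

[2] D. Applegate, L. Breslau, E. Cohen. Coping with network failures. *SIGMETRICS*, 2004.

[3] C. Chekuri, R. Jain. Approximation algorithms for network design in non-uniform fault models. *ICALP*, 2023; arXiv:2403.15547.

[4] Q. Chen, B. Laekhanukit, C. Liao, Y. Zhang. Survivable network design revisited: Group-connectivity. *FOCS*, 2022.

[5] M. Englert, A. Gupta, R. Krauthgamer, H. Räcke, I. Talgam-Cohen, K. Talwar. Vertex sparsifiers: New results from old techniques. *SIAM J. Comput.*, 2014; arXiv:1006.4586.

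[6] R. Gomory, T. C. Hu. Multi-terminal network flows. *J. SIAM*, 1961.

[7] C. Jiang, S. Rao, M. Tawarmalani. PCF: Provably resilient flexible routing. *SIGCOMM*, 2020.

[8] F. T. Leighton, A. Moitra. Extensions and limits to vertex sparsification. *STOC*, 2010.

[9] H. Liu, S. Kandula, R. Mahajan, M. Zhang, D. Gelernter. Traffic engineering with forward fault correction. *SIGCOMM*, 2014.

[10] A. Moitra. Approximation algorithms for multicommodity-type problems with guarantees independent of the graph size. *FOCS*, 2009.

[11] J. Matuschke, S. T. McCormick, G. Oriolo. Rerouting flows when links fail. arXiv:1704.07067.

[12] Y. Perry, F. Vieira Frujeri, C. Hoch, S. Kandula, I. Menache, M. Schapira, A. Tamar. A deep learning perspective on network routing. arXiv:2303.00735.

[13] D. Pritchard, R. Thurimella. Fast computation of small cuts via cycle space sampling. *ACM Trans. Algorithms*, 2011.

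[14] H. Räcke. Optimal hierarchical decompositions for congestion minimization in networks. *STOC*, 2008.

[15] M. Suchara, D. Xu, R. Doverspike, D. Johnson, J. Rexford. Network architecture for joint failure recovery and traffic engineering. *SIGMETRICS*, 2011.

[16] Y. Wang et al. R3: Resilient routing reconfiguration. *SIGCOMM*, 2010.

[17] G. Zuzic, B. Haeupler, A. Roeyskoe. Sparse semi-oblivious routing: Few random paths suffice. arXiv:2301.06647.

# Appendix

## A Upper Bounds

### A.1 General Results

Fix a pair $(s,t)$. Call $y:E\to\mathbb R_{\ge0}$ *$F$-feasible* if $y(\delta(S)\setminus F)\ge1$ for every $S$ containing $s$ but not $t$. By max-flow min-cut, this holds exactly when some distribution on simple $s$–$t$ paths of $G-F$ has load at most $y$.

Let $b_{st}$ be the load of $x_{st}$. If $G-F$ connects $s$ and $t$, define the pair's *deficit*
$$\kappa_{st}(F)=\min\{\kappa\ge0:\ b_{st}+\kappa c\text{ is $F$-feasible}\}.$$
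We omit the subscript $st$ when the pair is fixed. Throughout, $\Lambda=\mathrm{MLU}(x,D)+\mathrm{OPT}(F,D)$. The first lemma allows us to treat the pairs separately.

**Lemma 1.** *If $(F,D)$ is valid and $|F|\le f$, then $\sum_{D_{st}>0}D_{st}\kappa_{st}(F)\le2f\Lambda$.*

*Proof.* Let $X$ be the set of endpoints of $F$, and let $\lambda(u,v)$ be the minimum $u$–$v$ cut capacity in $G-F$. Consider a pair with $D_{st}>0$ and a simple $s$–$t$ path $p$ that meets $F$. Let $u_p$ be the node where $p$ enters its first failed link, and $v_p$ the node where it leaves its last. These are distinct nodes of $X$. They are connected in $G-F$ through $s$ and $t$, so $\lambda(u_p,v_p)>0$.

Replace the part of each such $p$ between $u_p$ and $v_p$ by a scaled maximum flow in $G-F$. This shows
$$\kappa_{st}(F)\le\sum_{p\text{ meets }F}x_p/\lambda(u_p,v_p).$$
Form a DM $D'$ by placing demand $D_{st}x_p$ on $(u_p,v_p)$ for all such $s,t,p$. It suffices to bound $\sum_{D'_{uv}>0} D'_{uv}/\lambda(u,v)$.

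$D'$ can be routed in $G-F$ with MLU at most $\Lambda$: follow $p$ backwards from $u_p$ to $s$, follow the oracle's routing to $t$, and follow $p$ backwards to $v_p$.

Choose a cheapest cut of $G-F$ that splits $X$. It is a minimum cut for every pair in $X$ that it separates. Recurse on the two parts of $X$, always in $G-F$. This gives fewer than $2f$ cuts, which include a minimum cut for every pair in $X$. The $D'$-demand across each cut is at most $\Lambda$ times its capacity. Hence the pairs assigned to one cut contribute at most $\Lambda$. ∎

We next formalize the amplification of §2.2. Put $h=\lceil\log(4m^3)\rceil$.

**Definition.** For $A,K\ge1$, an *$(A,K)$-gate* for $y$ is a set of weights $\mu$ on $s$–$t$ tunnels such that, for all $|F|\le f$:

- (G1) $W_\emptyset(\mu)\le A$, and $\mu$ uses only links with $y>0$;
- (G2) $W_F(\mu)\ge1$ if $y$ is $F$-feasible;
- (G3) $\ell_F(\mu)\le(K\,W_F(\mu)+\eta)\,y$, where $\eta=(4A)^{-h-1}$.

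**Lemma 2.** *If a class of tunnels provides an $(A,K)$-gate for every pair and every $y$, then the inequality of Theorem 3 holds for that class with $R=28f(K+1)$.*

*Proof.* Fix a pair. Let $\beta=\max_e b(e)/c(e)$, and for $j\ge0$ set
$$\kappa_j=2^j\beta/m^2,\qquad z_j=b+\kappa_jc,\qquad y_j=2z_j\cdot\mathbf 1[z_j\ge1/(2m)].$$
The indicator removes at most $1/2$ from the $z_j$-value of any cut. So $y_j$ is $F$-feasible whenever $z_j$ is. Also, $z_j\le2m^2\kappa_jc$.

Let $\mu_j$ be a gate for $y_j$. Choose $J$ so that $\kappa_J$ exceeds all deficits of the pair, and put
$$w_{st}=\sum_{j=0}^J(4A)^{-j}\mu_j.$$

Fix $F$ that does not separate the pair, and let $i$ be least with $\kappa_i\ge\kappa(F)$. Then $\kappa_i\le\kappa_0+2\kappa(F)$. By (G2), $W:=W_F(w_{st})\ge(4A)^{-i}$. We split $\ell_F(w_{st})$ into three parts.

*Levels $j<i-h$ contribute nothing.* Suppose a tunnel of $\mu_j$ survives. By (G1), $G-F$ has an $s$–$t$ path on which $z_j\ge1/(2m)$, and hence $4m^3\kappa_jc\ge1$. Thus $\kappa(F)\le\kappa_{j+h}$, so $i\le j+h$.

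*Levels $i-h\le j\le i$* have $y_j\le2z_i$. By (G3), they contribute at most
$$2z_i\Big(KW+\eta\sum_{r=0}^h(4A)^{r-i}\Big)\le2(K+1)Wz_i.$$

*Levels $j=i+r$ with $r\ge1$* have $y_j\le2^{r+1}z_i$. By (G1) and (G3), they contribute at most
$$2z_i(KA+1)(4A)^{-i}\sum_{r\ge1}(2A)^{-r}\le2(K+1)Wz_i.$$

The pair's rescaled load is therefore at most
$$4(K+1)\big(b+(\beta/m^2+2\kappa(F))\,c\big).$$
Multiply by $D_{st}$ and sum. There are at most $2m^2$ pairs, and each has $D_{st}\beta_{st}\le\mathrm{MLU}(x,D)$. By Lemma 1, the MLU is at most $4(K+1)(3\,\mathrm{MLU}(x,D)+4f\Lambda)\le28f(K+1)\Lambda$. ∎

### A.2 Results for Looping Tunnels

**Lemma 3.** *Looping tunnels provide gates with $A=(m+1)^f$ and $K=O(f\log^2m)$.*

*Proof.* The union of several simple $s$–$t$ paths is the link set of a looping tunnel. To see this, orient the first path from $s$ to $t$ and replace every other link of the union by two opposite arcs. The resulting digraph is connected. It is balanced except for one extra arc out of $s$ and one into $t$, so it has an Euler trail from $s$ to $t$.

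Let $k=2(h+2)\lceil\log4A\rceil$. Consider each $F'$ with $|F'|\le f$ for which $y$ is $F'$-feasible, and fix a path distribution $\pi_{F'}$ in $G-F'$ with load at most $y$. Draw $k$ independent paths from $\pi_{F'}$ and convert their union into a tunnel. Let $\mu$ be the sum of the resulting tunnel distributions over all these $F'$. There are at most $A$ terms, so (G1) holds. The term $F'=F$ gives (G2).

Fix $F$, and let $q_{F'}=W_F(\pi_{F'})$. Then $W_F(\mu)=\sum q_{F'}^k$. The probability that all $k$ paths survive and one of them uses $e$ is at most $k\,y(e)\,q_{F'}^{k-1}$. Since $q^{k-1}\le2q^k+2^{1-k}$ on $[0,1]$,
$$\ell_F(\mu)\le2ky\sum_{F'}q_{F'}^{k-1}\le\big(4k\,W_F(\mu)+4Ak2^{-k}\big)y.$$
Finally, $4Ak2^{-k}\le4A\,2^{-k/2}\le\eta$. So (G3) holds with $K=4k$. ∎

Lemmas 2 and 3 prove Theorem 3(a).

### A.3 Results for One Failure

**Lemma 4.** *For $f=1$, loop-free tunnels provide gates with $A=6$ and $K=O(\log m)$.*

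*Proof.* If $y$ is not $\emptyset$-feasible, take $\mu=0$. Otherwise, call $e$ *dispensable* if $y$ is $\{e\}$-feasible. Lower $y(e)$ to $1/2$ on each dispensable link where it is larger.

Every $s$–$t$ cut retains value at least $1$. If it has exactly one lowered link, its other links already total at least $1$. If it has two or more, they suffice. So there is an acyclic unit $s$–$t$ flow $g_0\le y$ with $g_0\le1/2$ on dispensable links. Fix a topological order of its support. Put $k=5h+8$ and $\varepsilon=1/(8k)$.

*Claim.* For every unit flow $g$ on this acyclic digraph, there is a unit flow $g'\le g/(1-2\varepsilon)$ with $g'(e)=1$ wherever $g(e)\ge1-\varepsilon$.

View $g$ as a path distribution. Any two arcs with $g\ge1-\varepsilon$ appear together with probability at least $1-2\varepsilon>0$. So these arcs can be listed as $(u_1,v_1),\dots,(u_r,v_r)$ with $v_a\le u_{a+1}$ in the order. Set $v_0=s$ and $u_{r+1}=t$.

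For each $a=0,\dots,r$, draw a path conditioned on containing listed arcs $a$ and $a+1$ (those that exist), and keep its piece from $v_a$ to $u_{a+1}$. Join the pieces by the listed arcs. An arc $(u,v)$ can lie in piece $a$ only if $v_a\le u<v\le u_{a+1}$. This holds for at most one $a$, and for none if the arc is listed. The load $g'$ of the joined path thus satisfies the claim.

Apply the claim $k$ times to obtain $g_1,\dots,g_k$. Since $(1-2\varepsilon)^k\ge3/4$, each $g_i\le\frac43g_0$. Let $\pi_i$ be a distribution on simple paths with load $g_i$, and put
$$\mu=3\sum_{i=0}^k2^{i-k}\pi_i.$$
The total weight lies in $[3,6]$, and $g_k\le2/3$ on dispensable links. This gives (G1) and (G2). For $F=\emptyset$, (G3) holds for any $K\ge4/3$.

For $F=\{e\}$, let $i$ be the last index with $g_i(e)<1$. If there is none, nothing survives. Otherwise only $\pi_0,\dots,\pi_i$ can have surviving paths, so $\ell_F(\mu)\le8\cdot2^{i-k}y$.

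If $i=0$, this is at most $32^{-h-1}y\le\eta y$. If $i\ge1$, then $g_{i-1}(e)<1-\varepsilon$, so $W_F(\mu)\ge3\varepsilon2^{i-1-k}$. Hence $\ell_F(\mu)\le43k\,W_F(\mu)\,y$, and we take $K=43k$. ∎

Lemmas 2 and 4 prove Theorem 3(b).

### A.4 Results for Several Failures without Loops

We use the flow-sparsifier theorem ([8]; [5, Theorem 3.6]). For every capacitated undirected graph and terminal set $U$ with $|U|\geq 2$, there is a capacitated graph $G^*$ on $U$ with two properties. Every DM on $U$ that fits in the original graph fits in $G^*$. Every DM that fits in $G^*$ can be routed in the original graph with MLU at most $\alpha=O(\log|U|)$.

Treat the link capacities of $G^*$ as demands and route them in the original graph. This gives weights $z_p$ on paths between terminals such that:

(∗) The load of $z$ is at most $\alpha$ times the capacities. For every $S\subset U$, the paths with exactly one end in $S$ have total weight at least the minimum cut between $S$ and $U\setminus S$.

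The second statement holds because a maximum flow from $S$ to $U\setminus S$ defines a DM that fits in $G^*$. Disconnected graphs are treated componentwise.

**Lemma 5.** *Let $y$ be $\emptyset$-feasible. There is a distribution $\nu$ on simple $s$–$t$ paths with load at most $\Gamma y$, where $1\le\Gamma=O(f^2\log m)$, such that $W_F(\nu)\ge2^{-f-1}$ whenever $|F|\le f$ and $y$ is $F$-feasible.*

*Proof.* Let $H_0$ be a random $s$–$t$ path with load at most $y$. For $i=1,\dots,f$, apply (∗) to the links outside $H_{i-1}$, with capacities $y$ and terminals $U=V(H_{i-1})$. Form $H_i$ by adding each path $p$ to $H_{i-1}$ independently with probability $\min\{1,(f+1)z_p\}$. Every $H_i$ is connected, and
$$\Pr[e\in H_f]\le(1+f(f+1)\alpha)\,y(e).$$

Fix $F$ as in the statement. Suppose no subset of $F$ of size less than $i$ separates $s$ from $t$ in $H_{i-1}$; this holds for $i=1$. Let $F'\subseteq F$ be a separating subset of size $i$. By minimality, each link of $F'$ lies in $H_{i-1}$ and joins the components of $s$ and $t$ in $H_{i-1}-F'$. These are therefore the only two components. Call their node sets $S$ and $U\setminus S$.

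Any cut of $G$ between $S$ and $U\setminus S$ meets $H_{i-1}$ only in $F'$. By $F$-feasibility, its links outside $H_{i-1}$ have $y$-value at least $1$. By (∗), round $i$ adds a path from $S$ to $U\setminus S$ except with probability at most $e^{-f-1}$. That path avoids $F'$, so $F'$ no longer separates.

Each subset of $F$ is considered in one round only. By induction and a union bound, $H_f-F$ connects $s$ and $t$ with probability at least $1-2^fe^{-f-1}\ge1/2$.

Now choose uniformly among the link sets in $H_f$ whose odd-degree nodes are exactly $s$ and $t$. Output a simple $s$–$t$ path inside the chosen set; this defines $\nu$. These sets form an affine space over $\mathbb F_2$. Avoiding $F$ imposes at most $f$ linear equations, which are solvable when $H_f-F$ connects $s$ and $t$. In that case they hold with probability at least $2^{-f}$. ∎

**Proof of Theorem 3(c).** Put $Q=m^{1/3}$ and $P=\lceil m^{1/3}\log m\rceil$. For each pair, let
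$$\sigma=\sum_eb(e)/c(e),\qquad\kappa_j=2^j\sigma/(PQ).$$
Summing utilizations over all links gives $\sum D_{st}\sigma_{st}\le m\,\mathrm{MLU}(x,D)$. Hence
$$\sum D_{st}\,\kappa_{0,st}\le m^{1/3}\Lambda/\log m.\tag{1}$$

Call a link *light* for the pair if $b(e)\le1/(2P)$. Discard the $P$ light links with the largest $b(e)/c(e)$, or all light links if there are fewer. Condition $x_{st}$ on avoiding them, an event of probability at least $1/2$. The resulting configuration $x'$ has load $b'\le2b$, and
$$b'\le2\sigma c/P=2Q\kappa_0c\quad\text{on light links}.\tag{2}$$
By Lemma 1, its deficits $\kappa'$ satisfy $\sum D_{st}\kappa'_{st}(F)\le4f\Lambda$.

Let $y_j=2b'+2\kappa_jc\cdot\mathbf1[\kappa_jc\ge1/(2m)]$. As in Lemma 2, $y_j$ is $F$-feasible once $\kappa_j\ge\kappa'(F)$. Take $\nu_j$ from Lemma 5 for $y_j$, choose $J$ so that $\kappa_J$ exceeds all deficits of the pair, and put
$$w_{st}=\sum_{j=0}^J\nu_j/\kappa_j.$$
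The first level with $\kappa_j\ge\kappa'(F)$ shows that
$$W_F(w_{st})\ge2^{-f-1}/(\kappa_0+2\kappa'(F)).$$

On each link,
$$\ell_F(w_{st})\le\sum_j\frac{\min\{1,\Gamma y_j\}}{\kappa_j}\le4\Gamma\Big(\frac{b'}{\kappa_0}+c\log4m\Big).$$
Indeed, levels with $\kappa_jc>1$ contribute at most $2c$ in total. The terms in $b'$ form a geometric series. At most $\log4m$ levels have $1/(2m)\le\kappa_jc\le1$.

By (2), the rescaled load on a light link is thus at most
$$2^{f+3}\Gamma\Big(b'+\kappa_0c\log4m+2\kappa'(F)(2Q+\log4m)\,c\Big).$$
On any other link it is at most $1\le2Pb$, because the tunnels are simple. Multiply by $D_{st}$, sum over pairs, and use (1) and the bound on the deficits. The MLU is at most
$$2P\Lambda+O(2^f\Gamma f\,m^{1/3})\Lambda=O(2^ff^3m^{1/3}\log m)\Lambda.\qquad∎$$

**Proposition 1.** *For all $f$, $\rho_{\rm free}(m,f)\le m+1$.*

*Proof.* Sort each pair's simple paths by nonincreasing bottleneck capacity. Give the $r$-th path weight $\theta^r$, where $\theta=c_{\min}/c(E)$. After any failures, all but a $\theta$ fraction of each demand uses the first surviving path.

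If that path contains $e$, then every surviving path of the pair contains a link of capacity at most $c(e)$. The oracle must send all such demands over these links, so they total at most $m\,c(e)\,\mathrm{OPT}(F,D)$. The remaining traffic totals at most $\theta\,c(E)\,\mathrm{OPT}(F,D)\le c(e)\,\mathrm{OPT}(F,D)$. ∎

## B Lower Bounds

In B.1 and B.2 we may assume that $m$ exceeds any fixed constant, since the price is always at least $1$. A *$d$-chain* consists of $d$ pairs of parallel unit-capacity links in series. A *pattern* fails one link of each pair. A walk through the whole chain survives a uniformly random pattern with probability at most $2^{-d}$.

### B.1 The Ring of Ladders

A ladder has rails $u_1\dots u_L$ and $v_1\dots v_L$ of capacity $1$, and rungs $u_iv_i$ of capacity $1/L$. It carries a unit demand from $u_1$ to $v_L$.

Arrange $M\ge2$ ladders in a ring, joining each $v_L$ to the next $u_1$ by a unit-capacity *connector*. Insert a $d$-chain after one connector, with $d=0$ allowed. The network has at most $3ML+2d$ links.

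A simple path for a ladder's demand is either *inner*, staying in that ladder, or *outer*. An outer path avoids the ladder's links and crosses every connector and the chain. Normalize each demand's weights to total $1$, and let $\varphi_j$ be the outer weight for ladder $j$. Looking at a connector gives
$$\sum_j\varphi_j\le\mathrm{MLU}(w,\emptyset,D).\tag{3}$$

We fail only links in one ladder, possibly together with a pattern. In all these scenarios $\mathrm{OPT}\le2$: send the affected demand around the ring, and spread the traffic in every other ladder evenly over its rungs. Let $T$ be the largest MLU of $w$ over such scenarios with at most $f$ failures, including $F=\emptyset$. The ratio of $w$ is at least $T/2$.

An inner path crosses the gap between columns $i$ and $i+1$ an odd number of times, and at most twice. It therefore crosses exactly once. Label gap $i$ *top* or *bottom* according to whether the path uses $u_iu_{i+1}$ or $v_iv_{i+1}$. Label gap $0$ top and gap $L$ bottom. Let
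$$F_i=\{u_iu_{i+1},\ v_{i-1}v_i\},$$
omitting links that do not exist.

**Lemma 6.** *Every inner path survives some $F_i$. Every inner path that survives $F_i$ uses rung $i$.*

*Proof.* For some $i$, gap $i-1$ is top and gap $i$ is bottom, and the path then avoids $F_i$. Inside the ladder, the links leaving $\{u_1,\dots,u_i,v_1,\dots,v_{i-1}\}$ are $F_i$ and rung $i$. ∎

**Proposition 2.** $\rho_{\rm free}(m,1)=\Omega(\log m)$.

*Proof.* Take $d=0$ and $M=L=\lfloor\sqrt{m/3}\rfloor$. We may assume $T\le L/2$. By (3), some ladder has outer weight $\varphi\le T/L$. Let $B_i$ be the weight of its inner paths whose gap $i$ is bottom. Thus $B_0=0$ and $B_L=1-\varphi$.

Fail $u_iu_{i+1}$, or nothing if $i=L$. The surviving weight is $B_i+\varphi$. Paths with gap $i-1$ top and gap $i$ bottom survive, use rung $i$, and weigh at least $B_i-B_{i-1}$. So $L(B_i-B_{i-1})\le T(B_i+\varphi)$, that is,
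$$B_{i-1}+\varphi\ge(1-T/L)(B_i+\varphi).$$
Iterating gives $T/L\ge\varphi\ge(1-T/L)^L\ge4^{-T}$. Hence $L\le T4^T\le8^T$. ∎

**Proposition 3.** *For $f\ge2$, $\rho_{\rm free}(m,f)=\Omega(\min\{(2^fm)^{1/3},\sqrt m\})$.*

*Proof.* Let $d$ be the largest integer with $d\le f-2$ and $4^d\le m/8$. Put
$$L=\lfloor(2^dm/8)^{1/3}\rfloor\ge2^d,\qquad M=\lceil L^2/2^d\rceil\ge L.$$
There are at most $3L^3/2^d+5L\le m$ links.

Suppose $T<L/2$. By (3), some ladder has outer weight $\varphi\le\min\{1/2,\ 2^d/(2L)\}$. Some pattern leaves at most $2^{-d}\varphi\le1/(2L)$ of this weight. By Lemma 6, some $F_i$ leaves inner weight at least $1/(2L)$, all of it on rung $i$.

Fail both sets. Rung $i$ receives at least half of the demand, so its utilization is at least $L/2$, a contradiction. The price is therefore at least $L/4$. ∎

**Proposition 4.** *There are a network with at most $m$ links, a DM, and a distribution over sets of at most two failures such that $\mathrm{OPT}\le2$ always, while every loop-free weighting has expected MLU $\Omega(m^{1/4})$.*

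*Proof.* Use the network of Proposition 2, with $L\ge16$. With probability $1/2$, fail nothing. Otherwise, fail $F_i$ for a uniformly random $i$ in a uniformly random ladder. If the intact MLU is at least $\sqrt L$, we are done.

Otherwise, by (3), at least half of the ladders have $\varphi\le2/\sqrt L\le1/2$. In such a ladder, let $a_i$ be the inner weight surviving $F_i$. By Lemma 6, $\sum_ia_i\ge1/2$. Also $a_i\le1/\sqrt L$, since this weight uses rung $i$ in the intact network.

Under $F_i$, the MLU is infinite or at least $La_i/(a_i+\varphi)\ge L^{3/2}a_i/3$. Its average over $i$ is at least $\sqrt L/6$. The expected MLU is thus at least $\sqrt L/24$. ∎

### B.2 Logarithmically Many Failures

**Proposition 5.** *For $f\ge2$, $\rho_{\rm free}(m,f)=\Omega(\min\{2^{f/2},m\})$, even with a single demand.*

*Proof.* Let $d$ be the largest integer with $2d\le f$ and $8\cdot2^d\le m$. Join $s$ to $t$ by two identical branches. Each is a $d$-chain followed by a complete binary tree of depth $d$ whose leaves are merged into $t$. Links entering $t$ have capacity $2^{-d}$, and all others have capacity $1$. There are at most $8\cdot2^d$ links. The demand is $1$.

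Let the branches have total weights $a_1\ge a_2$. In branch 1, some link entering $t$ has weight at least $2^{-d}a_1$. Fail the $d$ tree links that branch off the route from the root to this link. In branch 2, fail a pattern that leaves weight at most $2^{-d}a_2$.

The chosen link now receives at least half of the demand, so its utilization is at least $2^{d-1}$. The oracle achieves MLU at most $1$ using branch 2. ∎

If $2^f\le m$, Proposition 3 gives $\Omega(2^{f/6}m^{1/3})$. If $2^f>m$, then $2^{f/2}\ge2^{f/6}m^{1/3}$ and Proposition 5 applies. It also gives $\Omega(m)$ for $f\ge2\log m$. This completes the proof of Theorem 1.

### B.3 Looping Tunnels

**Proposition 6.** *For $f\ge2$ and $m\ge2f$, the price is $\Omega(f/\log f)$ even if arbitrary walks are allowed.*

*Proof.* Let $d$ be the largest integer with $d2^d\le f$. Join $s$ to $t$ by $2^d$ internally disjoint $d$-chains, using at most $2f$ links, and place a unit demand on $(s,t)$.

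Let $F$ consist of independent random patterns in all chains, and let $F^j$ omit the pattern in chain $j$. In all these scenarios $\mathrm{OPT}\le2^{-d}$. We may assume that positive weight always survives, since otherwise the MLU is infinite. Put $Z=\mathbb E\,W_F(w)$.

Every tunnel passes through some whole chain. So for some $j$, the tunnels passing through chain $j$ contribute at least $2^{-d}Z$ to $Z$. Each of them survives that chain's pattern with probability at most $2^{-d}$. By independence, their expected surviving weight under $F^j$ is at least $Z$. Tunnels that use no link of chain $j$ have expected surviving weight at most $Z$ under $F^j$.

Hence, for some outcome of $F^j$, at least half of the traffic uses a link of chain $j$. This traffic enters through one of the chain's at most four end links, so the MLU is at least $1/8$. The ratio is at least $2^d/8=\Omega(f/\log f)$. ∎

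Together with Theorem 3(a), this proves Theorem 2.
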